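# Tight approximation bounds for recurrent block models in temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal network can be summarized by dividing its nodes into $R$ groups and its timeline into $K$ segments that share $H$ sets of Poisson rates. Wickrama Arachchi and Tatti showed that maximizing the likelihood of this model is NP-hard, and asked for an approximation guarantee. We study how well one can approximate the log-likelihood gained over the single-rate model. For all fixed $K$, $H$ and $R\ge2$, we prove that achieving any constant ratio is NP-hard, even for simple graphs. For $R\ge3$ we give a polynomial-time $O(KR^2\log^2 n)$-approximation, where $n$ is the number of nodes. Under Gap-ETH no ratio $o(\log^2 n)$ is possible, so the dependence on $n$ is optimal. Two groups are much harder than three: for $R=2$ we obtain the ratio $O(Kn)$, and Gap-ETH excludes $n^{o(1)}$.

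## 1 Introduction

Timestamped interactions often have two kinds of structure: agents fall into groups with similar behaviour, and the network returns repeatedly to a few modes of activity. Wickrama Arachchi and Tatti [1] captured both by combining the segmented block model of Corneli et al. [2] with the recurrent sources of Gionis and Mannila [3].

They proved that fitting their model exactly is NP-hard for $R=2$ and $H=K=1$, using graphs with many parallel edges. They then designed a fast local search, and left approximation guarantees as an open problem. Their hardness result does not exclude an approximation scheme.

In this paper we strengthen the hardness result and give a matching algorithm. We score a model by its *gain*, the amount by which its log-likelihood exceeds that of the best single rate. For fixed $K$, $H$ and $R$, we obtain the following ratios for polynomial-time algorithms.

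| | $R=2$ | $R\ge3$ |
|---|---|---|
| impossible if P ≠ NP | any constant | any constant |
| impossible if NP ⊄ QP | $2^{(\log n)^{1-\epsilon}}$ | $(\log n)^{2-\epsilon}$ |
| impossible under Gap-ETH | $n^{o(1)}$ | $o(\log^2 n)$ |
| achieved | $O(n)$ | $O(\log^2 n)$ |

Here QP is deterministic quasi-polynomial time. The table also holds for the log-likelihood itself, on instances where the single-rate model has non-negative log-likelihood.

Section 2 defines the problem. Section 3 gives the lower bounds and Section 4 the algorithm. We discuss earlier work in Section 5 and open questions in Section 6. All proofs are in the Appendix.

## 2 Preliminary notation and problem definition

Let $G=(V,E)$ have $n\ge2$ nodes and $m\ge1$ undirected timestamped edges, none of them loops, inside a time interval $D$. A *segmentation* cuts $D$ at edge timestamps into intervals $[t_0,t_1],(t_1,t_2],\ldots$. Every segment $T$ must have positive duration $\Delta(T)$, since otherwise the likelihood can be unbounded.

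A *cell* is a triple $(U,W,T)$, where the node sets $U$ and $W$ are equal or disjoint and $T$ is a union of segments. Write $U\times W$ for the set of unordered pairs $\{u,w\}$ with $u\in U$, $w\in W$ and $u\ne w$. If these pairs carry $c$ edges during $T$, the log-likelihood of the cell at rate $\lambda$ is
$$c\log\lambda-\lambda\,|U\times W|\,\Delta(T).$$

**Problem 1 ($(K,H,R)$ model [1]).** Find a partition of $V$ into at most $R$ groups $P_i$, a segmentation with at most $K$ segments, a map from segments to $H$ levels, and rates $\lambda_{ijh}$. Maximize the total log-likelihood $\ell$ of the cells $(P_i,P_j,\mathcal S_h)$, $i\le j$, where $\mathcal S_h$ is the union of the segments at level $h$.

Allowing fewer groups or segments is harmless, since they can be split without changing $\ell$. We always assume that a model uses its optimal rates.

The best single rate is $\lambda_0=m/\big(\binom n2\Delta(D)\big)$. Let $\ell_0$ be its log-likelihood. The *gain* of a model is $\Gamma=\ell-\ell_0$, and $\Gamma^*$ is the optimal gain. An algorithm has *ratio* $f$ if its output satisfies $\Gamma\ge\Gamma^*/f$.

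Some baseline is necessary, because changing the unit of time shifts $\ell$ by an arbitrary constant. It leaves $\Gamma$ unchanged. When $\ell_0<0$, the normalized log-likelihood reported in [1] is $1-\Gamma/|\ell_0|$. When $\ell_0\ge0$, a ratio for $\Gamma$ is also a ratio for $\ell$.

Let $\mu=\lambda_0|U\times W|\Delta(T)$ be the expected count of a cell under the single rate. Substituting the optimal rates gives
$$\Gamma=\sum_{\text{cells}}\varphi(c,\mu),\qquad \varphi(c,\mu)=c\log\frac c\mu-c+\mu,$$
where empty cells contribute 0. By the log-sum inequality, $\varphi$ is subadditive. We also have
$$(\sqrt c-\sqrt\mu)^2\le\varphi(c,\mu)\le\frac{(c-\mu)^2}{\mu},\tag{1}$$
$$\varphi(c,\mu)\le|c-\mu|\max\{1,\log(c/\mu)\}.\tag{2}$$
Here (1) follows from $2(1-x^{-1/2})\le\log x\le x-1$. Inequality (2) is immediate for $c\le\mu$, and otherwise follows from $\varphi=\int_\mu^c\log(x/\mu)\,dx$.

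For an interval $T$, put $p=\lambda_0\Delta(T)$. The *residual matrix* $Z$ has zero diagonal, and for $u\neq v$ the entry $Z_{uv}$ is the number of edges between $u$ and $v$ in $T$, minus $p$. Write $Z(U,W)=\mathbf 1_U^\top Z\mathbf 1_W$. For a cell, this equals $c-\mu$ if the sets are disjoint and $2(c-\mu)$ if they are equal.

We write $\|A\|_r$ for the operator norm of a matrix from $\ell_r$ to $\ell_r$, and $J$ for an all-ones matrix.

Finally, for a constant $\eta>0$, call a 3-CNF formula with $M$ clauses *far* if every assignment violates at least $\eta M$ clauses. The PCP theorem [4] says that, for some $\eta$, distinguishing satisfiable formulas from far ones is NP-hard. Gap-ETH [5, 6] is the hypothesis that, for some $\eta,\delta>0$, this cannot be done in $O(2^{\delta M})$ time.

## 3 Hardness of obtaining a good model

Our first main result strengthens Proposition 1 of [1].

**Proposition 1.** *Fix $K,H\ge1$, $R\ge2$ and $0<\epsilon<1$. The following hold for Problem 1, even if each pair of nodes has at most one edge.*

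1. *Achieving any constant ratio is NP-hard.*
2. *Unless NP ⊆ QP, no polynomial-time algorithm has ratio $(\log n)^{2-\epsilon}$ when $R\ge3$, or $2^{(\log n)^{1-\epsilon}}$ when $R=2$.*
3. *Under Gap-ETH, no polynomial-time algorithm has ratio $o(\log^2n)$ when $R\ge3$, or $n^{o(1)}$ when $R=2$.*

*The same statements hold for approximating $\ell$ on instances with $\ell_0\ge0$.*

The reduction has four steps, which we describe in turn.

### 3.1 Encoding a formula

We start with a matrix that preserves the length of a signed indicator vector if the formula is satisfiable, and shrinks all $\ell_4$ norms if it is far.

**Proposition 2.** *There is a rational $\rho\in(0,1)$, depending only on $\eta$, with the following property. Given a formula with $M$ clauses, we can compute in polynomial time a rational $N\times N$ matrix $A$, where $N=48M$, such that $\|A\|_2\le1$ and:*

- *if the formula is satisfiable, then $Ax=y$ for some $x,y\in\{0,\pm1\}^N$, each with $N/3$ non-zero entries;*
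- *if the formula is far, then $\|A\|_4\le\rho$.*

### 3.2 Amplifying the gap

For a symmetric $d\times d$ matrix $B$, define
$$\operatorname{disc}_2(B)=\sup_z\frac{|z^\top Bz|}{\|z\|_1},\qquad 
\operatorname{disc}_R(B)=\sup_{z,z'}\frac{|z^\top Bz'|}{\sqrt{\|z\|_1\|z'\|_1}}\quad(R\ge3),$$
where $z$ and $z'$ range over the non-zero vectors of $[-1,1]^d$. The definitions differ because, with two groups, one group determines the other.

Fix an integer $k\ge1$. For $0\le i\le j\le k$, let
$$C_{ji}=I^{\otimes i}\otimes A^{\otimes(j-i)}\otimes I^{\otimes(k-j)},\qquad C_{ij}=C_{ji}^\top .$$
Define $B$ and $\beta$ by
$$B=\begin{pmatrix}0&C_{0k}\\C_{k0}&0\end{pmatrix},\qquad\beta=2\rho^k\qquad\text{if }R=2,$$
$$B=\frac1{k+1}\big(C_{ij}\big)_{i,j=0}^k,\qquad\beta=\frac4{(1-\rho)k}\qquad\text{if }R\ge3.$$

The coordinates of $B$ form *layers*, each a copy of $[N]^k$. The layers are numbered $0,k$ in the first case and $0,\ldots,k$ in the second. Two tuples of layer $j$ belong to the same *class* if one is obtained from the other by permuting the first $j$ positions and permuting the last $k-j$ positions.

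**Proposition 3.** *Let $d$ be the dimension of $B$. Then $\|B\|_2\le1$ and:*

- *if the formula is satisfiable, some $z^*\in\{0,\pm1\}^d$ is constant on every class and satisfies $z^{*\top}Bz^*=\|z^*\|_1=d/3^k$;*
- *if the formula is far, then $\operatorname{disc}_R(B)\le\beta$.*

For $R\ge3$, a satisfying assignment makes all $(k+1)^2$ blocks contribute fully. For a far formula, the contributions decay geometrically away from the diagonal.

### 3.3 Compressing the matrix

The dimension of $B$ exceeds $N^k$, which is too large for a tight bound. Averaging over the classes removes the excess. Let $\Psi=3^k\binom{N+k}k$.

**Proposition 4.** *In $\Psi^{O(1)}$ time we can compute a symmetric rational matrix $\hat B$ with entries in $[-1,1]$ such that:*

- *if the formula is satisfiable, some non-zero vector $z$ with entries in $\{0,\pm1\}$ has $z^\top\hat Bz\ge\|z\|_1/2$;*
- *if the formula is far, then $\operatorname{disc}_R(\hat B)\le\beta$.*

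### 3.4 Building the graph

The last step turns a matrix into a simple graph, and squares the gap.

**Proposition 5.** *Let $B$ be a symmetric rational matrix with entries in $[-1,1]$, and let $0<\beta\le1/4$ be rational. In time polynomial in the input size and $1/\beta$, we can construct a number $Q\ge1/\beta$ and a temporal graph with at most one edge per pair and $0\le\ell_0\le1$, such that for all $K,H\ge1$ and $R\geq 2$:*

- *if some non-zero vector $z$ with entries in $\{0,\pm1\}$ has $z^\top Bz\ge\|z\|_1/2$, then $\Gamma^*\ge Q^2/512$;*
- *if $\operatorname{disc}_R(B)\le\beta$, then $\Gamma^*\le4R^2\beta^2Q^2$.*

## 4 Algorithm for obtaining a good model

Our second main result allows arbitrary edge multiplicities and rational timestamps. The numbers $K$, $H$ and $R$ may be part of the input.

**Proposition 6.** *Algorithm 1 runs in deterministic polynomial time. Its ratio is $O(KR^2\log^2n)$ for $R\ge3$ and $O(Kn)$ for $R=2$.*

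The algorithm searches for a single cell with a large gain.

### 4.1 Finding the segment

If $H=1$, only $D$ is *admissible*. If $H\ge2$, an interval $T$ is admissible if $T$ and the non-empty components of $D\setminus T$ form a segmentation with at most $K$ segments. There are $O(m^2)$ admissible intervals, and we try all of them. We assign $T$ to level 1 and any other segments to level 2.

### 4.2 Finding the groups

A leading singular vector of $Z$ targets the upper bound in (1), which is far too large when $c\gg\mu$. We therefore constrain both the length and the entries of our vectors.

**Proposition 7.** *Given a rational $n\times n$ matrix $Z$ and $s,t\in[n]$, the maximum of $x^\top Zy$ subject to*
$$x,y\in[-1,1]^n,\qquad\|x\|_2^2\le s,\qquad\|y\|_2^2\le t$$
*can be attained up to an absolute constant factor in deterministic polynomial time.*

A *threshold set* of $x$ is a set $\{u:\sigma x_u>a\}$ with $\sigma=\pm1$ and $a\ge0$. There are $O(n)$ of them. The *atoms* of two sets $S,S'$ are $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $V\setminus(S\cup S')$.

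**Algorithm 1.**

1. For each admissible $T$ and all $s,t\in[n]$, apply Proposition 7 to the residual matrix of $T$, obtaining $x$ and $y$.
2. For every threshold set $S$ of $x$ and $S'$ of $y$, list the partitions of $V$ into at most $\min(R,3)$ unions of atoms.
3. Combine each partition with the segmentation and levels given by $T$, and fit the rates. Call these models *candidates*.
4. Return the candidate with the largest gain.

It suffices to compare gains up to a factor of 2. By (1), polynomially many bits are enough for this.

## 5 Related work

The closest work is [1], which supplies the model, exact NP-hardness, and a local search taking $O(KHm+Rn+R^2H)$ time per iteration. The model of Corneli et al. [2] is the case $H=K$, so our results cover it too. We know of no earlier approximation guarantee or inapproximability bound for Problem 1. The guarantees known for recurrent sources [3] and co-clustering [7] concern residual distances, and do not bound the gain.

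The quantity $\operatorname{disc}_2$ is a two-sided variant of the QP-Ratio objective of Bhaskara et al. [8]. They excluded an approximation scheme unless P = NP, and excluded constant ratios under an assumption on random $k$-AND formulas.

Bhaskara and Vijayaraghavan [9] proved hardness for matrix $p$-norms by a gadget followed by tensoring, and we borrow this plan. We additionally need an $\ell_2$ contraction that loses nothing on a signed indicator vector, since this is what allows the layers to be chained. Working with unordered tuples of linear size under Gap-ETH follows the spirit of birthday repetition [6, 10]. Our graphs are assembled from standard point–line incidence matrices.

On the algorithmic side, Proposition 7 is a known type of result, going back to Nesterov [11]. We derive it from the theorem of Alon and Naor [12]. Passing from vectors to sets at a logarithmic loss is the idea behind the discrepancy bounds of Bollobás and Nikiforov [13] and Bilu and Linial [14]. We combine these tools to handle both small and large deviations of Poisson counts.

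## 6 Concluding remarks

For fixed $K$ and $H$, and assuming Gap-ETH, the best polynomial-time ratio for the $(K,H,R)$ model is $\Theta(\log^2n)$ for every fixed $R\ge3$, and $n^{\Theta(1)}$ for $R=2$. The constants in these lower bounds may depend on the algorithm. Excluding constant ratios requires only P ≠ NP.

We have not determined the exponent for $R=2$, or the best dependence on $K$ and $R$. Our algorithm is also much slower than an iteration of the local search in [1], and we have not evaluated it experimentally. Obtaining the same guarantee in near-linear time is an open problem.

## A Proofs

### Proof of Proposition 1

We use Propositions 2–5, which are proved below. For any $k$ large enough that $\beta\le1/4$, they produce in $\Psi^{O(1)}$ time a graph with $n\le\Psi^{O(1)}$ nodes. The bounds on $\Gamma^*$ for satisfiable and far formulas differ by the factor
$$\frac1{2048R^2\beta^2}=\begin{cases}\Omega(\rho^{-2k})&\text{if }R=2,\\ \Omega(k^2)&\text{if }R\ge3.\end{cases}\tag{3}$$
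An algorithm whose ratio is at most half of (3) distinguishes the two cases. Since $0\le\ell_0\le1\le\beta^2Q^2$, using $\ell$ in place of $\Gamma$ changes only the constant.

For the first claim, take $k$ to be a sufficiently large constant. Then $\Psi$ is polynomial in $N$.

For the second claim, let $a=\lceil2/\epsilon\rceil$ and $k=\lceil\log^aN\rceil$. The reduction takes quasi-polynomial time, and $\log n=O(k^{1+1/a})$. Hence $(\log n)^{2-\epsilon}=o(k^2)$ and $(\log n)^{1-\epsilon}=o(k)$. By (3), either of the stated algorithms would give NP ⊆ QP.

For the third claim, suppose that such an algorithm exists. Take $k=\lceil\theta N\rceil$ for a constant $0<\theta<1$. Then
$$\Psi\le\big(3e(N+k)/k\big)^k\le(6e/\theta)^k.$$
Recall that $N=48M$, and note that $\theta\log(6e/\theta)\to0$ as $\theta\to0$. We can therefore fix $\theta$ so that the reduction and the algorithm together take $O(2^{\delta M})$ time. With $\theta$ fixed, $\log n=O(k)$. The ratio of the algorithm is thus $o(k^2)$ for $R\ge3$ and $2^{o(k)}$ for $R=2$. By (3), this contradicts Gap-ETH. ∎

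### Proof of Proposition 2

We first apply the standard reduction to 1-in-3 satisfiability (see [15]), in which a constraint requires exactly one of three literals to be true. Replace each clause $l_1\vee l_2\vee l_3$ by
$$(\neg l_1,v_1,v_2),\qquad(l_2,v_2,v_3),\qquad(\neg l_3,v_3,v_4),$$
where $v_1,\ldots,v_4$ are new variables, and list the first constraint twice. The new variables can be set to satisfy these constraints exactly when the clause is true. We obtain $M'=4M$ constraints. If the formula is far, every assignment violates at least $\eta'M'$ of them, where $\eta'=\eta/4$.

*Construction.* Give each constraint four coordinates, numbered $0,\ldots,3$. Call a vector in $\mathbb R^{4M'}$ *consistent* if there are reals $\omega_0$ and $\omega_v$, one for each variable $v$, such that in every constraint:

- coordinate 0 equals $\omega_0$;
- coordinate $i\geq 1$ equals $\omega_v$ if the $i$th literal is $v$, and $-\omega_v$ if it is $\neg v$.

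The orthogonal projection $\Pi$ onto the consistent vectors takes signed averages over disjoint sets of coordinates. By convexity, $\|\Pi\|_2\le1$ and $\|\Pi\|_4\le1$.

For $a=0,\ldots,3$, let $h_a\in\mathbb R^4$ have $-1$ in coordinate $a$ and $1$ elsewhere. These vectors are orthogonal and have squared length 4. Let $Y$ be the $12\times4$ matrix with rows $h_1/4$, $h_2/4$, $h_3/4$, each repeated four times. Set $A=(I_{M'}\otimes Y)\Pi$, padded with zero columns to a square matrix of size $N=12M'$.

For $w=\sum_{a=0}^3b_ah_a$ we have $\|Yw\|_2^2=4\sum_{a=1}^3b_a^2\le\|w\|_2^2$. Hence $\|A\|_2\le1$.

*Satisfiable formulas.* Encode true by $-1$ and false by $1$, and put $\omega_0=1$. A satisfying assignment gives a consistent vector whose restriction to each constraint is $h_1$, $h_2$ or $h_3$. Pad it with zeros to obtain $x$. Each of $Yh_1,Yh_2,Yh_3$ has four ones and eight zeros. So $x$ and $y=Ax$ both have $4M'=N/3$ non-zero entries.

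*Far formulas.* With $w$ as above,
$$\|Yw\|_4^4=4\sum_{a=1}^3b_a^4\le4\Big(\sum_{a=0}^3b_a^2\Big)^2=\frac{\|w\|_2^4}4\le\|w\|_4^4.\tag{4}$$
The first inequality is strict unless $w$ is a multiple of $h_1$, $h_2$ or $h_3$.

Call $w$ *good* if $w_0\ne0$ and $\|w/w_0-h_a\|_\infty<1$ for some $a\in\{1,2,3\}$, and *bad* otherwise. The bad unit vectors form a compact set on which (4) is strict. Hence there is an absolute constant $\kappa\in(0,1)$ such that $\|Yw\|_4^4\le(1-\kappa)\|w\|_4^4$ for all bad $w$.

Consider a consistent vector $z$. If $\omega_0=0$, its restriction to every constraint is bad. Otherwise, declare $v$ true when $\omega_v/\omega_0<0$. This assignment satisfies each constraint with a good restriction. In both cases at least $\eta'M'$ restrictions are bad.

A bad restriction contributes at least $\omega_0^4$ to $\|z\|_4^4$, and a good one at most $(1+3\cdot2^4)\omega_0^4=49\omega_0^4$. The bad restrictions therefore carry at least a fraction $\eta'/(49+\eta')\ge\eta'/50$ of $\|z\|_4^4$. It follows that $\|A\|_4^4\le1-\kappa\eta'/50$. Choose a positive rational $\rho<1$ whose fourth power is at least this number. ∎

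### Proof of Proposition 3

Let $A_j$ apply $A$ in the $j$th tensor position. Up to a permutation of coordinates it is a direct sum of copies of $A$, so it has the same operator norms. For $i<j$ we have $C_{ji}=A_j\cdots A_{i+1}$. Thus every block $C_{ij}$ has spectral norm at most 1, and $\|B\|_2\le1$ in both cases.

*Satisfiable formulas.* In layer $j$ put $z_j^*=y^{\otimes j}\otimes x^{\otimes(k-j)}$. This vector is constant on classes and has $(N/3)^k$ non-zero entries. Since $C_{ji}z_i^*=z_j^*$ for $i\le j$, we have $z_j^{*\top}C_{ji}z_i^*=(N/3)^k$ for all $i,j$. Summing over the blocks of $B$ proves the claim.

*Far formulas.* Let $z\in[-1,1]^d$ have layers $z_j$. For $i<j$, Hölder's inequality gives
$$|z_j^\top C_{ji}z_i|\le\rho^{j-i}\|z_j\|_{4/3}\|z_i\|_4\le\rho^{j-i}\|z_j\|_1^{3/4}\|z_i\|_1^{1/4}\le\rho^{j-i}\big(\|z_i\|_1+\|z_j\|_1\big).$$
For $R=2$ this yields $|z^\top Bz|\le2\rho^k\|z\|_1$, as required. For $R\ge3$, summing the geometric series and using $\|z_j\|_2^2\le\|z_j\|_1$ on the diagonal gives
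$$z^\top Bz\le\frac1{k+1}\Big(1+\frac{4\rho}{1-\rho}\Big)\|z\|_1\le\beta\|z\|_1.\tag{5}$$

To pass from (5) to two different vectors, we show that $B$ is positive semidefinite. Let $\xi_0$ be a standard Gaussian vector, and let $\xi_j=A_j\xi_{j-1}+\zeta_j$. Here $\zeta_j$ is an independent centred Gaussian vector with covariance $I-A_jA_j^\top$, which exists because $\|A_j\|_2\le1$. By induction, each $\xi_j$ has covariance $I$, and $\mathbb E\,\xi_j\xi_i^\top=C_{ji}$. So $(k+1)B$ is the covariance matrix of $(\xi_0,\ldots,\xi_k)$.

The Cauchy–Schwarz inequality and (5) now give $|z^\top Bz'|\le\beta\sqrt{\|z\|_1\|z'\|_1}$. ∎

### Proof of Proposition 4

Let $O_1,\ldots,O_r$ be the classes. A class is described by its layer and two multisets of size at most $k$ over $[N]$. Hence $r\le(k+1)\binom{N+k}k^2$. Put
$$u=\frac d{16\cdot3^kr},\qquad w_a=\lfloor|O_a|/u\rfloor.$$
The matrix $\hat B$ has $w_a$ coordinates of *type* $a$. Its entry for two coordinates of types $a$ and $b$ is
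$$u\,\frac{\mathbf 1_{O_a}^\top B\,\mathbf 1_{O_b}}{|O_a||O_b|}.$$
Its dimension is at most $d/u=16\cdot3^kr=\Psi^{O(1)}$. A type occurs only if $|O_a|\ge u$. Since $\|B\|_2\le1$, each entry has absolute value at most $u/\sqrt{|O_a||O_b|}\le1$.

*Running time.* We never write down $B$. Class sizes are products of two multinomial coefficients. Each non-zero block of $B$ is a multiple of some $F_1\otimes\cdots\otimes F_k$ with $F_l\in\{I,A,A^\top\}$. We therefore need the sums
$$\sum_{\mathbf i\in O_a,\ \mathbf j\in O_b}\ \prod_{l=1}^kF_l(i_l,j_l).$$
Compute them by a dynamic program over $l$. The state consists of four multisets, recording the symbols used so far in the two parts of $\mathbf i$ and the two parts of $\mathbf j$. A transition chooses $(i_l,j_l)$ and multiplies by $F_l(i_l,j_l)$. There are at most $\binom{N+k}k^4$ states, each with $N^2$ transitions, and all numbers have $\operatorname{poly}(N,k)$ bits.

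*Far formulas.* Given a vector $\hat z$ with entries in $[-1,1]$, let $s_a$ be the sum of its entries of type $a$. Its *lift* $z$ takes the value $us_a/|O_a|$ on $O_a$. Directly from the definitions,
$$z\in[-1,1]^d,\qquad\|z\|_1\le u\|\hat z\|_1,\qquad z^\top Bz'=u\,\hat z^\top\hat B\hat z'.$$
Therefore $\operatorname{disc}_R(\hat B)\le\operatorname{disc}_R(B)\le\beta$.

*Satisfiable formulas.* Give each coordinate of type $a$ the value of $z^*$ on $O_a$. Call this vector $\hat z$, and let $z$ be its lift. Then $u\|\hat z\|_1\le\|z^*\|_1$ and $\|z\|_2\le\|z^*\|_2$.

The difference $z^*-z$ has entries in $[-1,1]$, and its $\ell_1$ norm on $O_a$ is at most $|O_a|-uw_a<u$. So $\|z^*-z\|_2^2\le ru=\|z^*\|_2^2/16$. Consequently,
$$u\,\hat z^\top\hat B\hat z=z^{*\top}Bz^*-(z^*-z)^\top B(z^*+z)\ge\tfrac12\|z^*\|_2^2\ge\tfrac u2\|\hat z\|_1.$$
The left side is positive, so $\hat z\ne0$. ∎

### Proof of Proposition 5

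Let $d$ be the dimension of $B$. Let $q$ be the least prime with $q\ge(24d/\beta)^2$, and put $Q=q^2$.

*Construction.* For each $i\in[d]$ and $\sigma=\pm1$, create a set $V_{i\sigma}$ of $Q$ nodes labelled by $\mathbb F_q^2$. Thus $n=2dQ$. Join distinct nodes $(a,b)\in V_{i\sigma}$ and $(a',b')\in V_{j\sigma'}$ if
$$(aa'+b+b')\bmod q\ <\ \big\lfloor q(1+\sigma\sigma'B_{ij})/2\big\rfloor .$$

Give every edge the timestamp $\tau>0$, and let $D=[0,\tau]$. The only segmentation is $D$ itself, and $p=m/\binom n2$. As $\ell_0=m\log(p/(e\tau))$, a rational $\tau$ with $O(\log n)$ bits gives $0\le\ell_0\le1$.

(If exactly $K$ segments are required, one can repeat the graph at times $\tau,2\tau,\ldots,K\tau$. Each snapshot is then simple, and every gain is multiplied by $K$.)

*The residual matrix.* Let $F$ be the $n\times n$ matrix equal to $\sigma\sigma'B_{ij}$ between $V_{i\sigma}$ and $V_{j\sigma'}$. Note that $F\mathbf 1=0$. We claim that
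$$\|Z-F/2\|_2\le\beta Q/2\qquad\text{and}\qquad1/4\le p\le3/4.\tag{6}$$

For $t\in\mathbb F_q$, let $L_t$ be the symmetric $Q\times Q$ indicator matrix of $aa'+b+b'=t$. Each row has $q$ ones. Two distinct rows share a single one if their values of $a$ differ, and none otherwise. Hence
$$(L_t-J/q)^2=qI-I_q\otimes J_q,$$
and so $\|L_t-J/q\|_2\le\sqrt q$.

Before loops are removed, each block of the adjacency matrix is a sum of at most $q$ matrices $L_t$. It differs from $\frac12(1+\sigma\sigma'B_{ij})J$ by at most $q^{3/2}+q$ in spectral norm, where the second term accounts for the floor. There are $2d\times2d$ blocks, and removing loops costs at most 1. The adjacency matrix is therefore $J/2+F/2+X$ with $\|X\|_2\le5dq^{3/2}$.

Summing its entries gives $|p(n-1)-n/2|\le\|X\|_2$, so $n|p-1/2|\le\|X\|_2+1$. This implies the bounds on $p$. Moreover,
$$\|Z-F/2\|_2=\|X+(1/2-p)J+pI\|_2\le2\|X\|_2+2\le12dq^{3/2}\le\beta Q/2,$$
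which proves (6).

For $U\subseteq V$, define $z(U)_i=\big(|U\cap V_{i,+1}|-|U\cap V_{i,-1}|\big)/Q$. Then
$$z(U)\in[-1,1]^d,\qquad\|z(U)\|_1\le|U|/Q,\qquad z(V\setminus U)=-z(U).$$
By (6),
$$\Big|Z(U,W)-\frac{Q^2}2z(U)^\top Bz(W)\Big|\le\frac{\beta Q}2\sqrt{|U||W|}.\tag{7}$$

*First claim.* Let $U$ be the union of the sets $V_{i,z_i}$ with $z_i\ne0$. Then $z(U)=z$ and $|U|=Q\|z\|_1$. By (7),
$$Z(U,U)\ge(1/2-\beta)Q|U|/2\ge Q|U|/8.$$
The cell $(U,U,D)$ has $c,\mu\le|U|^2/2$. By (1), the partition $\{U,V\setminus U\}$ has gain at least
$$\frac{(c-\mu)^2}{(\sqrt c+\sqrt\mu)^2}\ge\frac{Z(U,U)^2}{8|U|^2}\ge\frac{Q^2}{512}.$$

*Second claim.* Let $U$ and $W$ be groups of a model, possibly equal. We have
$$|z(U)^\top Bz(W)|\le\beta\sqrt{\|z(U)\|_1\|z(W)\|_1}.$$
For $R\ge3$ this is the assumption. For $R=2$ it follows from the assumption because $z(W)=\pm z(U)$. Now (7) gives $|Z(U,W)|\le\beta Q\sqrt{|U||W|}$.

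If $U\ne W$, then $c-\mu=Z(U,W)$ and $\mu\ge|U||W|/4$. If $U=W$ has at least two nodes, then $c-\mu=Z(U,U)/2$ and $\mu\ge|U|^2/16$. In both cases (1) gives $\varphi(c,\mu)\le4\beta^2Q^2$. There are at most $R^2$ non-empty cells. ∎

### Proof of Proposition 6

There are polynomially many candidates, so the running time follows from Proposition 7. Let $\gamma$ be the largest gain of a candidate, and assume $\Gamma^*>0$. Put $L=\log^2n$ if $R\ge3$, and $L=n$ if $R=2$.

*Choosing a cell.* Take an optimal model, with a single segment if $H=1$. All its segments are admissible. Split each level into its segments. By subadditivity, some cell $(U,W,T)$, with $T$ a single segment, has
$$\varphi^*:=\varphi(c,\mu)\ge\Gamma^*/(KR^2).$$
It suffices to show that $\varphi^*=O(L\gamma)$.

Consider the iteration with this $T$, with $s=|U|$ and with $t=|W|$. Since $U\times W$ is non-empty, $p\le\mu$ and $pst\le4\mu$. The pairs $(\pm\mathbf 1_U,\mathbf 1_W)$ are feasible in Proposition 7, so the computed vectors satisfy
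$$|c-\mu|\le|Z(U,W)|=O(x^\top Zy).\tag{8}$$

*Bounding threshold sets.* By (1), a cell of a candidate with count $c'$ and expectation $\mu'$ has $|\sqrt{c'}-\sqrt{\mu'}|\le\sqrt\gamma$. Hence $|c'-\mu'|\le\gamma+2\sqrt{\gamma\mu'}$. For a candidate cell $(X,X',T)$, this gives
$$|Z(X,X')|\le2\gamma+4\sqrt{\gamma p|X||X'|}.\tag{9}$$

Let $S$ and $S'$ be threshold sets of $x$ and $y$. If $R\ge3$, expand $Z(S,S')$ into four terms indexed by pairs of atoms. Each pair of non-empty atoms forms a cell of some candidate, so
$$|Z(S,S')|\le8\gamma+16\sqrt{\gamma p|S||S'|}.\tag{10}$$

If $R=2$, write $Z[X]=Z(X,X)$ and use the identity
$$2Z(S,S')=Z[S\cup S']+Z[S\cap S']-Z[S\setminus S']-Z[S'\setminus S].$$
Inequality (9) applies to each term on the right, so
$$|Z(S,S')|\le4\gamma+8\sqrt{\gamma p}\,\big(|S|+|S'|\big).\tag{11}$$

*Integrating over thresholds.* We have
$$x=\sum_{\sigma=\pm1}\sigma\int_0^1\mathbf 1_{\{u:\,\sigma x_u>a\}}\,da.$$
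Let $\nu(a)=|\{u:|x_u|>a\}|$. Then $\int_0^1\nu(a)\,da=\|x\|_1\le\sqrt{ns}$ and $\int_0^1a\,\nu(a)\,da\le s/2$. Splitting the range at $n^{-1/2}$ and applying Cauchy–Schwarz gives
$$\int_0^1\sqrt{\nu(a)}\,da\le1+\Big(\frac s2\int_{n^{-1/2}}^1\frac{da}a\Big)^{1/2}=O\big(\sqrt{s\log n}\big).$$
The same bounds hold for $y$, with $t$ in place of $s$.

Integrate (10) or (11) over both thresholds. In the second case use $\sqrt s+\sqrt t\le2\sqrt{st}$. In either case we obtain $x^\top Zy=O\big(\gamma+\sqrt{\gamma pstL}\big)$. With (8) and $pst\le4\mu$, this gives
$$|c-\mu|=O\big(\gamma+\sqrt{\gamma\mu L}\big).\tag{12}$$

*Returning to the likelihood.* If the second term of (12) is the larger one, then (1) gives $\varphi^*\le(c-\mu)^2/\mu=O(L\gamma)$.

Otherwise $|c-\mu|=O(\gamma)$. If $c\le n^8\mu$, then (2) gives $\varphi^*=O(\gamma\log n)=O(L\gamma)$.

It remains to consider $c>n^8\mu$. The cell $(V,V,T)$ belongs to a candidate. Its count is $c'\ge c$, and its expectation is $\mu'=\binom n2p\le n^2\mu$. Therefore
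$$\gamma\ge c'\Big(\log\frac{c'}{\mu'}-1\Big)\ge c\Big(\log\frac c\mu-2\log n-1\Big)\ge\frac c2\log\frac c\mu\ge\frac{\varphi^*}2,$$
where we used $2\log n+1\le4\log n$. ∎

### Proof of Proposition 7

We use the following theorem of Alon and Naor [12]. Given a rational matrix $F$, one can find in deterministic polynomial time signs $\sigma_u,\sigma'_v$ such that $\sum F_{uv}\sigma_u\sigma'_v$ is at least an absolute positive constant times the maximum of $\sum F_{uv}\langle\xi_u,\zeta_v\rangle$ over vectors of Euclidean length at most 1.

Assume $Z\ne0$. Relax our problem to the semidefinite program that maximizes $\sum Z_{uv}\langle\xi_u,\zeta_v\rangle$ subject to
$$\|\xi_u\|_2,\|\zeta_v\|_2\le1,\qquad\sum_u\|\xi_u\|_2^2\le s,\qquad\sum_v\|\zeta_v\|_2^2\le t.$$
The program is bounded and strictly feasible, and its optimum is at least $\max|Z_{uv}|$. We can thus find, in polynomial time, a feasible solution with at least half the optimal value.

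Choose rationals $a_u\in\big[\|\xi_u\|_2/2,\|\xi_u\|_2\big]$ and $b_v\in\big[\|\zeta_v\|_2/2,\|\zeta_v\|_2\big]$, and set $F_{uv}=a_uZ_{uv}b_v$. The vectors $\xi_u/(2a_u)$ and $\zeta_v/(2b_v)$, taken as zero when the denominator vanishes, have length at most 1. Their value for $F$ is at least one eighth of the semidefinite optimum.

Apply the theorem to $F$, and return $x_u=\sigma_ua_u$ and $y_v=\sigma'_vb_v$. These vectors are feasible, and $x^\top Zy=\sum F_{uv}\sigma_u\sigma_v'$ is within a constant factor of the maximum. ∎
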